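# Label-Free Deep Equilibrium Learning for Large-Scale Channel Estimation with an Order-Optimal Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when a sparse channel estimator is trained on noisy compressed measurements instead of true channels. Tian and Lian studied this question for deep equilibrium (DEQ) models trained with the generalized Stein unbiased risk estimate (GSURE). Their bound on the gap to supervised training is linear in a restricted isometry constant $\delta$, and it assumes that the trained networks are accurate. We add a null-space correction to GSURE and prove an oracle inequality without such assumptions, at every signal-to-noise ratio and with finitely many training samples. With $M\gtrsim\delta^{-2}k\,\mathrm{polylog}\,N$ measurements of a $k$-sparse channel of length $N$, the relative gap is at most $\delta$ for one DEQ and at most $\delta^2/4$ for an average of two, apart from the sampling error. For a general matrix the two gaps have orders $\varepsilon$ and $\varepsilon^2$, where $\varepsilon$ is a normalized width of the null space. A converse, valid for each individual matrix, shows that no label-free method with a polynomial convergence rate improves either order.

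## I. Introduction

Large antenna arrays produce channels with many more coefficients than a receiver can measure. Learned estimators handle this large-scale channel estimation (LCE) problem well, but their usual training requires true channels, which a deployed receiver never sees. The receiver has only noisy projections through one fixed matrix, so errors in the null space of that matrix are not directly observable. This paper quantifies the resulting loss in mean-squared error (MSE).

### A. Related Work

*1) Supervised LCE:* A DEQ [2] outputs the fixed point of a learned iteration. Such models have been trained with labels for inverse problems [3] and for terahertz channels [4]. The best supervised member of a family of networks is our benchmark, called the oracle.

*2) Unsupervised LCE:* Stein's identity [5] leads to GSURE [6], which estimates the projected MSE (PMSE) without bias. Oracle inequalities for Stein-type criteria are known for denoising [7], [8], where there is no null space. Measurement-domain losses cannot see a null space [9]. The standard remedies, surveyed in [10], use several measurement operators [11] or an invariance of the signal law [9], [12]. We assume neither. Cai and Guo [13] study how well the loss of a given sparse estimator can be estimated under a random design. Here the matrix is fixed and the networks may depend on it.

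The closest work is that of Tian and Lian [1], who use sparsity to pass from PMSE to MSE with a single matrix. We take their model and their benchmark. Section V compares the results.

*3) Tools:* Correcting a linear functional with a sparse pilot estimate is the principle of the debiased Lasso [14], [15]. Our spreading map is a Lipschitz version of a Kashin representation [16]. Selection by normalized pairwise comparisons follows Goldenshluger [17, Sec. 3.4]. Gaining curvature by mixing two estimators is an idea from aggregation theory [18]–[21]. The converse uses moment matching, as in [22].

### B. Our Contributions

- **Pairwise GSURE:** We construct a label-free estimate of the difference between the full MSEs of two networks. Its bias is proportional to the product of their distance and their errors. A change of this kind is needed, because GSURE alone can miss the oracle by an unbounded factor.
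- **A second-order oracle inequality:** The gap falls from order $\delta$ in [1] to order $\delta^2$, and it is proportional to the oracle error. The accuracy, zero-response and signal-to-noise ratio (SNR) assumptions of [1] are removed. Approximately sparse channels and finite training sets are covered.
- **A matching converse:** For every matrix with $\varepsilon\le1/2$, the best leading constant is $1+\Theta(\varepsilon^2)$. It is $1+\Theta(\varepsilon)$ if a single member of the family must be returned.

Section II gives the model and Section III the training rule. Section IV states the guarantee and Section V proves its optimality. The appendices contain the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $e_i$ is a coordinate vector. A matrix $\tilde A$ has the restricted isometry property $\mathrm{RIP}(s,\delta)$ if $\big|\|\tilde Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $s$-sparse $x$.

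## II. System Model

### A. Standard Model for LCE

As in [1], the real form of the observation is

$$y=Ah+w,\qquad A\in\mathbb R^{2M\times2N},\quad AA^T=I. \tag{1}$$

The noise $w\sim\mathcal N(0,\Sigma)$ is independent of $h$, and $\Sigma=\frac{\sigma^2}{2}C\succ0$ is known. The law of $h$ is unknown, with $0<\mathbb E\|h\|^2<\infty$.

Fix an integer $1\le k\le N/2$ and put $K=2k$. Let $\mathrm{tail}(x)$ be the $\ell_1$ norm of $x$ after its $K$ entries of largest magnitude are deleted. The departure from sparsity is measured by

$$\tau^2=\frac{4}{3K}\,\mathbb E\big[\mathrm{tail}(h)^2\big]. \tag{2}$$

The $2k$-sparse channels of [1] have $\tau=0$.

### B. Problem Formulation

For estimators $f,g$, define

$$\mathrm{MSE}(f)=\mathbb E\|f(y)-h\|^2,\qquad d(f,g)^2=\mathbb E\|f(y)-g(y)\|^2,$$

and $\mathrm{NMSE}=\mathrm{MSE}/\mathbb E\|h\|^2$. With $\bar h(y)=\mathbb E[h\mid y]$ and $\mathrm{MMSE}=\mathrm{MSE}(\bar h)$, we have

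$$\mathrm{MSE}(f)=\mathrm{MMSE}+d(f,\bar h)^2. \tag{3}$$

Given a family $\mathcal G$ of networks, let $\mathrm{MSE}_{\rm ora}=\min_{g\in\mathcal G}\mathrm{MSE}(g)$. A label-free learner receives $\mathcal G$ and independent copies $y_1,\dots,y_n$ of $y$, and returns an estimator $\hat f$. We seek the smallest $\theta$ for which

$$\mathbb E\,\mathrm{MSE}(\hat f)\le\theta\,\mathrm{MSE}_{\rm ora}+C_1n^{-\kappa} \tag{4}$$

holds uniformly over sparse channel laws, with $\kappa>0$.

## III. Pairwise GSURE Training of DEQs

### A. Deep Equilibrium Model

The DEQ of [1] outputs the solution $g_\Theta(y)=x$ of

$$x=R_\Theta\big(x+\eta A^TC^{-1}(y-Ax)\big). \tag{5}$$

Here $\|I-\eta A^TC^{-1}A\|\le1$, and the nonlinear estimator (NLE) $R_\Theta$ is $L$-Lipschitz with $L<1$. Subtracting two instances of (5) shows that $g_\Theta$ is Lipschitz with constant $\eta L\|C^{-1}\|/(1-L)$.

We use nothing else about the architecture. Throughout, $\mathcal G$ is any family of Lipschitz maps $\mathbb R^{2M}\to\mathbb R^{2N}$ that is compact in the metric $d$. Compactness only ensures that minima are attained.

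### B. GSURE and the Null Space

The expectation of GSURE is $\mathrm{PMSE}(g)=\mathbb E\|A(g(y)-h)\|^2$. Let $g_{\rm G}$ minimize it over $\mathcal G$. Contraction does not stop this network from making a large error in $\ker A$.

**Proposition 1 (GSURE Alone Is Insufficient).** *Let $M<N$ and $C=I$. For every $A$, there are a 1-sparse channel law and, for each $\sigma$, a family of two DEQs with linear contractive NLEs such that, as $\sigma\to0$,*

$$\mathrm{NMSE}_{\rm ora}\to0,\qquad \mathrm{PMSE}(g_{\rm G})\to0,\qquad \mathrm{NMSE}(g_{\rm G})\to1 .$$

See Appendix F for the proof.

### C. Pairwise GSURE

To compare $f$ with $g$, we must estimate $\mathbb E[v^Th]$ for $v=f(y)-g(y)$. We split $v$ into a part in the range of $A^T$, which Stein's identity handles exactly, and a remainder with uniformly small entries. In the remainder term we replace $h$ by a sparse proxy.

**Definition 1 (Spreading Map and Proxy).** For $r,v\in\mathbb R^{2N}$, let

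$$\Phi(r)=\frac{\|r\|^2}{14N}+\min_{u}\big\{\|u\|_\infty^2+7\|r-u\|^2\big\}, \tag{6}$$

$$\rho(v)=\arg\min\big\{\Phi(r):\ v-r\in\mathrm{range}(A^T)\big\}. \tag{7}$$

For $x\in\mathbb R^{2N}$, let $t$ be the $2K$-th largest of the $|x_i|$, and set $\psi(x)_i=\mathrm{sign}(x_i)(|x_i|-t)_+$.

Evaluating $\rho$ is a convex quadratic program. Both maps are fixed and are used only during training.

**Definition 2 (Pairwise GSURE).** For Lipschitz $f,g$, put $v=f(y)-g(y)$ and $\phi(y)=A(v-\rho(v))$. Define

$$\begin{aligned}\ell_{f,g}(y)={}&\|f(y)\|^2-\|g(y)\|^2-2\phi(y)^Ty+2\,\mathrm{Tr}\Big(\Sigma\frac{\partial\phi}{\partial y}\Big)\\&-\rho(v)^T\big(\psi(f(y))+\psi(g(y))\big).\end{aligned} \tag{8}$$

Lemma 2 below shows that $\phi$ is Lipschitz, so its Jacobian exists almost surely. If $M=N$, then $\rho=0$ and (8) is a difference of two ordinary Stein risk estimates.

### D. Training

We train either one network ($q=1$) or an average of two ($q=2$):

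$$\mathcal F_1=\mathcal G,\quad c_1=0;\qquad \mathcal F_2=\{(g+g')/2:\ g,g'\in\mathcal G\},\quad c_2=\tfrac16 .$$

Let $\hat\ell(f,g)$ and $\hat d(f,g)^2$ be the averages of $\ell_{f,g}(y_i)$ and $\|f(y_i)-g(y_i)\|^2$ over the training set.

**Definition 3 (Trained Estimators).** For a tolerance $\nu\ge0$, let $\hat f_q$ be any minimizer over $\mathcal F_q$ of

$$\mathcal L_q(f)=\sup_{g\in\mathcal G}\frac{\big[\hat\ell(f,g)+c_q\hat d(f,g)^2-2\nu\big]_+}{\sqrt{\hat d(f,g)^2+\nu}}, \tag{9}$$

with $0/0=0$. In *population training*, the averages are replaced by expectations and $\nu=0$. The analysis of [1] is also at the population level.

## IV. Performance Guarantees

The matrix enters the guarantee through one number, which the learner need not know.

**Definition 4 (Null-Space Width).**

$$\mu=\max\{\|z\|:\ Az=0,\ \|z\|_1\le1\},\qquad \varepsilon=2\mu\sqrt K. \tag{10}$$

The inequality $\varepsilon<1$ is a classical sufficient condition for basis pursuit to recover all $K$-sparse vectors [23].

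**Assumption 1 (For Finite Training Sets Only).** The family $\mathcal G$ is finite. There are $\Lambda\ge1$ and $B>0$ such that $\mathbb E\exp(\|y\|^2/B^2)\le2$ and every $g\in\mathcal G$ is $\Lambda$-Lipschitz with $\|g(0)\|\le\Lambda B$.

For example, DEQs with $P$ weights stored in $b$ bits each have $\log|\mathcal G|\le Pb$.

### A. Main Result

**Theorem 1 (Oracle Inequality).** *Let $\varepsilon<1$. Consider either population training or, under Assumption 1, training on $n\ge\log(2|\mathcal G|/\alpha)$ observations with $\alpha\in(0,1)$ and*

$$\nu=C_0\Lambda^2B^2\sqrt{\frac{N\log(2|\mathcal G|/\alpha)}{n}}, \tag{11}$$

*where $C_0$ is a sufficiently large absolute constant. Put*

$$m_\nu=\mathrm{MSE}_{\rm ora}+4\nu,\qquad W=\frac{4\varepsilon}{1-\varepsilon}\big(\sqrt{m_\nu}+\tau\big).$$

*The following bounds hold surely in the first case and with probability at least $1-\alpha$ in the second. For one network,*

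$$\sqrt{\mathrm{MSE}(\hat f_1)-\mathrm{MMSE}}\le\sqrt{m_\nu-\mathrm{MMSE}}+W. \tag{12}$$

*For two networks, provided $\varepsilon\le1/2$,*

$$\mathrm{MSE}(\hat f_2)\le m_\nu+\tfrac32W^2. \tag{13}$$

*In particular, if $h$ is $2k$-sparse, these bounds give respectively*

$$\mathrm{MSE}(\hat f_1)\le\Big(\frac{1+3\varepsilon}{1-\varepsilon}\Big)^2m_\nu,\qquad \mathrm{MSE}(\hat f_2)\le\Big(1+\frac{24\varepsilon^2}{(1-\varepsilon)^2}\Big)m_\nu. \tag{14}$$

The leading constants in (14) do not depend on the SNR, the noise covariance, the channel law or the contraction factor. The network outputs need not be sparse. By (12), one network already has a relative gap $O(\varepsilon^2)$ when $\tau=0$ and $m_\nu\le(1+\varepsilon^2)\,\mathrm{MMSE}$.

### B. Analysis of the Null-Space Width

The following standard estimate links $\varepsilon$ to the RIP. Appendix A proves it and the corollary.

**Lemma 1.** *If a matrix $\tilde A$ has $\mathrm{RIP}(s,1/2)$, then every vector $x$ satisfies*

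$$\|x\|\le\frac{3}{\sqrt s}\|x\|_1+\sqrt2\,\|\tilde Ax\|. \tag{15}$$

*If also $\ker A\subseteq\ker\tilde A$, then $\varepsilon^2\le72k/s$.*

**Corollary 1 (Partial Orthogonal Matrices).** *Let $A$ consist of $2M$ distinct, uniformly chosen rows of an orthogonal matrix whose entries have magnitude at most $\zeta/\sqrt{2N}$. There is a constant $C_\zeta$ with the following property. If $\delta\in(0,1)$ and*

$$M\ge C_\zeta\,\delta^{-2}k\log^2(2k/\delta)\log(2N), \tag{16}$$

*then with probability $1-N^{-\Omega(1)}$ over $A$, population training satisfies*

$$\begin{aligned}0\le\mathrm{NMSE}(\hat f_1)-\mathrm{NMSE}_{\rm ora}&\le\delta\,\mathrm{NMSE}_{\rm ora},\\ \mathrm{NMSE}(\hat f_2)-\mathrm{NMSE}_{\rm ora}&\le\tfrac14\delta^2\,\mathrm{NMSE}_{\rm ora},\end{aligned} \tag{17}$$

*simultaneously for all $2k$-sparse channel laws, all $\Sigma$ and all $\mathcal G$.*

### C. Roadmap to Main Theorem

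The first step controls the two maps of Definition 1 in dual norms.

**Lemma 2 (Spreading).** *The map $\rho$ is $10\sqrt N$-Lipschitz, and $\|\rho(v)\|_\infty\le\frac87\mu\|v\|$.*

**Lemma 3 (Proxy).** *For all vectors $x,h$, we have $\|\psi(x)-h\|_1\le\sqrt{3K}\,\|x-h\|+2\,\mathrm{tail}(h)$.*

Together they bound the bias of (8). Appendix B proves all three statements.

**Theorem 2 (Bias of Pairwise GSURE).** *For all Lipschitz $f,g$,*

$$\big|\mathbb E\ell_{f,g}-\mathrm{MSE}(f)+\mathrm{MSE}(g)\big|\le\varepsilon\,d(f,g)\Big(\sqrt{\mathrm{MSE}(f)}+\sqrt{\mathrm{MSE}(g)}+2\tau\Big). \tag{18}$$

The bias is linear in $d(f,g)$, so a margin that is quadratic in $d(f,g)$ absorbs it at a cost of order $\varepsilon^2$. Averages of two networks provide this margin even when $\mathcal G$ is not convex. The next lemma is a variant of the star inequality of [19], proved in Appendix C with a penalty in the style of [20].

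**Lemma 4 (Quadratic Margin).** *There is $f^\circ\in\mathcal F_2$ such that $\mathrm{MSE}(g)-\mathrm{MSE}(f^\circ)\ge\frac13d(f^\circ,g)^2$ for every $g\in\mathcal G$.*

Appendix D shows that $f^\circ$ has a small value of (9). The trained estimator has a value at least as small, and comparing it with the oracle proves Theorem 1.

## V. Optimality and Comparison

### A. A Converse for Every Matrix

**Theorem 3 (Lower Bound).** *Fix $A,\Sigma,k$ with $M<N$ and $\varepsilon<1$. Let $\kappa>0$, and let $J$ be an odd positive integer with $J+2>1/\kappa$. Suppose that a possibly randomized label-free learner satisfies (4), with fixed $\theta$ and $C_1$, for all $n$, all $2k$-sparse laws on the unit ball, and all families of two constant maps into the unit ball. Then*

$$\theta\ge1+\frac{\varepsilon^2}{4J^2}.$$

*If the learner always returns a member of $\mathcal G$, then $\theta\ge1+\varepsilon/(2J)$.*

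The proof is in Appendix E. Constant maps are DEQs with constant NLEs, so the bound applies to DEQ families. It is a worst-case statement, and its hard instances have weak paths.

For sparse channels in the unit ball, Theorem 1 with $\alpha=1/n$ gives (4) for every $\kappa<1/2$, because the MSE stays bounded on the failure event. Take $1/3<\kappa<1/2$, so that $J=1$ is allowed, and let $\varepsilon\le1/2$. The best leading constants then satisfy

$$\frac{\varepsilon^2}{4}\le\theta_{\rm any}-1\le\frac{24\varepsilon^2}{(1-\varepsilon)^2},\qquad \frac\varepsilon2\le\theta_{\rm single}-1\le\frac{8\varepsilon(1+\varepsilon)}{(1-\varepsilon)^2}. \tag{19}$$

By the Kashin–Garnaev–Gluskin theorem [24, Ch. 10], $\min_A\mu^2\asymp\min\{1,\log(eN/M)/M\}$ for $M<N$. Hence, with the best measurement design, the relative cost of missing labels is

$$\Theta\Big(\frac{k\log(eN/M)}{M}\Big)$$

whenever this ratio is below a small absolute constant.

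### B. Comparison with the Bound of Tian and Lian

In its own notation, [1, Thm. 1] bounds the NMSE gap of $g_{\rm G}$ by

$$\big(\epsilon_1\beta^2+\epsilon_2\gamma^2g(s)\big)\,\delta(1+\delta).$$

Here $\beta$ is an assumed bound on the relative projected error of the trained network, and $\gamma=\eta L/(1-L)$. The sampling condition is (16) with an extra factor $\log^2(1/\delta)$ and with $k$ replaced by an integer $T$. The definition of $T$ implies

$$T\ge K+(2N-K)K^{3/2}\delta, \tag{20}$$

and the argument uses $\mathrm{RIP}(2T,\delta)$. As stated, these two requirements exclude compression.

**Proposition 2.** *If $M<N$, $\delta\in(0,1)$ and (20) holds, then no $2M\times2N$ matrix has $\mathrm{RIP}(2T,\delta)$.*

The proof is in Appendix F. Even under the favorable reading $T\asymp k$, the bound of [1] is of order $\sqrt{k/M}$ up to logarithms. Corollary 1 gives order $k/M$, multiplied by the oracle error.

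### C. Keeping the Original Loss

A network already trained with GSURE can also be repaired by one convex program at test time.

**Theorem 4 (Completion of the GSURE Solution).** *Let $h$ be $K$-sparse, and let $\tilde A=\sqrt{N/M}\,A$ have $\mathrm{RIP}(s,1/2)$ with $s\ge144K$. Let $\tilde g(y)$ be the least-norm minimizer of*

$$\frac3{\sqrt s}\|x\|_1+\sqrt2\,\big\|\tilde A(x-g_{\rm G}(y))\big\|.$$

*Then*

$$\mathrm{MSE}(\tilde g)\le\Big(1+\frac{1152K}{s}\Big)\mathrm{MMSE}+\frac{64N}{M}\big(\mathrm{MSE}_{\rm ora}-\mathrm{MMSE}\big).$$

The proof is in Appendix G. This gives a second-order gap when $\mathcal G$ contains a near-Bayes estimator. Unlike Theorem 1, it amplifies the approximation error of $\mathcal G$.

## VI. Conclusions

Training without labels has a worst-case relative cost of order $k\mu^2$. An average of two DEQs trained with pairwise GSURE attains this order, and a single DEQ attains the best order available to it, $\sqrt k\,\mu$. As in [1], the guarantees concern global minimizers of the training criterion. We have not tested the min–max rule (9) numerically, and the absolute constants in (19) are not matched.

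## Appendix A: Proofs of Lemma 1 and Corollary 1

*Lemma 1.* Split $x$ into blocks $x^0,x^1,\dots$ of $s$ entries each, in decreasing order of magnitude. Then $\|x^j\|\le\|x^{j-1}\|_1/\sqrt s$, so $\sum_{j\ge1}\|x^j\|\le\|x\|_1/\sqrt s$. The RIP gives

$$\|x^0\|\le\sqrt2\,\|\tilde Ax^0\|\le\sqrt2\,\|\tilde Ax\|+\sqrt3\sum_{j\ge1}\|x^j\|.$$

Adding the remaining blocks and using $1+\sqrt3\le3$ proves (15). On $\ker A$ this yields $\mu\le3/\sqrt s$, so $\varepsilon^2=8k\mu^2\le72k/s$. ∎

*Corollary 1.* Take $s=\lceil72\cdot121\,k/\delta^2\rceil$. Haviv and Regev [25] show that $O_\zeta(s\log^2s\,\log 2N)$ independent uniform rows of the orthogonal matrix, after rescaling, form a matrix $\tilde A$ with $\mathrm{RIP}(s,1/2)$ with probability $1-N^{-\Omega(1)}$. Under (16), this number of rows is at most $2M$.

Continue drawing until $2M$ distinct rows have appeared. This generates $A$ with $\ker A\subseteq\ker\tilde A$. Lemma 1 gives $\varepsilon\le\delta/11$, so $4\varepsilon/(1-\varepsilon)\le0.4\delta$. The two factors in (14) are therefore at most $(1+0.4\delta)^2\le1+\delta$ and $1+0.24\delta^2$. The lower bound in (17) holds because $\hat f_1\in\mathcal G$. ∎

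## Appendix B: Proof of Theorem 2

*Lemma 2.* For any $u$, the Cauchy–Schwarz inequality gives

$$\|r\|_\infty^2\le(\|u\|_\infty+\|r-u\|)^2\le\tfrac87\big(\|u\|_\infty^2+7\|r-u\|^2\big).$$

Combining this with the choice $u=r$ in (6), we obtain

$$\tfrac78\|r\|_\infty^2\le\Phi(r)\le\tfrac87\|r\|_\infty^2. \tag{21}$$

The functional $z\mapsto v^Tz$ on $(\ker A,\|\cdot\|_1)$ has norm at most $\mu\|v\|$. By the Hahn–Banach theorem, there is $r_0$ with $\|r_0\|_\infty\le\mu\|v\|$ and $v-r_0\perp\ker A$. This $r_0$ is feasible in (7). Hence $\Phi(\rho(v))\le\Phi(r_0)$, and (21) gives $\|\rho(v)\|_\infty\le\frac87\mu\|v\|$.

The second term of (6) is a Moreau envelope, so it is convex with a 14-Lipschitz gradient. Thus $\Phi$ is $\lambda_1$-strongly convex with a $\lambda_2$-Lipschitz gradient, where $\lambda_1=1/(7N)$ and $\lambda_2=\lambda_1+14$. In particular, (7) has a unique solution.

Let $r=\rho(v)$, $r'=\rho(v')$ and $G=\nabla\Phi(r)-\nabla\Phi(r')$. Optimality gives $G\in\ker A$, so $G^T(r-r')=G^T(v-v')$. Cocoercivity of the gradient gives $\|G\|^2\le\lambda_2G^T(r-r')$, and hence $\|G\|\le\lambda_2\|v-v'\|$. By strong convexity,

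$$\lambda_1\|r-r'\|^2\le G^T(v-v')\le\lambda_2\|v-v'\|^2 .$$

Finally, $\lambda_2/\lambda_1=1+98N\le100N$. ∎

*Lemma 3.* Let $S$ index the $K$ largest magnitudes of $h$, and let $S'$ index the $2K$ largest magnitudes of $x$. Put $u=x-h$. Then

$$|\psi(x)_i-h_i|\le\begin{cases}|u_i|+t,&i\in S,\\ |u_i|+2|h_i|-t,&i\in S'\setminus S,\\ |h_i|,&\text{otherwise.}\end{cases}$$

The middle case uses $|\psi(x)_i|=|x_i|-t$. Since $|S'\setminus S|\ge K=|S|$, the terms in $t$ have a nonpositive sum. The claim follows from $\sum_{i\in S\cup S'}|u_i|\le\sqrt{3K}\|u\|$. ∎

*Theorem 2.* Write $r=\rho(v)$. Since $v-r\in\mathrm{range}(A^T)$ and $AA^T=I$, we have $A^T\phi=v-r$. The map $\phi$ is Lipschitz, so Stein's identity, applied conditionally on $h$, gives

$$\mathbb E\big[\phi^Ty-\mathrm{Tr}(\Sigma\,\partial\phi/\partial y)\big]=\mathbb E[\phi^TAh]=\mathbb E[(v-r)^Th].$$

Substituting this in (8) yields

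$$\mathbb E\ell_{f,g}-\mathrm{MSE}(f)+\mathrm{MSE}(g)=\mathbb E\big[r^T(h-\psi(f(y)))\big]+\mathbb E\big[r^T(h-\psi(g(y)))\big].$$

By Lemmas 2 and 3 and $\frac87\sqrt3<2$, every $x$ satisfies

$$|r^T(h-\psi(x))|\le\varepsilon\|v\|\Big(\|x-h\|+\frac{2\,\mathrm{tail}(h)}{\sqrt{3K}}\Big).$$

Apply this with $x=f(y)$ and $x=g(y)$. The Cauchy–Schwarz inequality and (2) give (18). ∎

## Appendix C: Proof of Lemma 4

Write $m(\cdot)=\mathrm{MSE}(\cdot)$. Let $(g_1,g_2)$ minimize

$$Q(g,g')=\tfrac12\big(m(g)+m(g')\big)-\tfrac16d(g,g')^2$$

over $\mathcal G^2$. Put $f^\circ=(g_1+g_2)/2$ and $b=d(g_1,g_2)$. For $g\in\mathcal G$, the parallelogram law gives

$$\frac{m(g_1)+m(g_2)}2=m(f^\circ)+\frac{b^2}4,\qquad \frac{d(g,g_1)^2+d(g,g_2)^2}2=d(g,f^\circ)^2+\frac{b^2}4 .$$

The inequality $Q(g_1,g_2)\le\frac12\big(Q(g,g_1)+Q(g,g_2)\big)$ therefore reads

$$m(f^\circ)+\frac{b^2}{12}\le\frac{m(g)+m(f^\circ)}2+\frac{b^2}{12}-\frac{d(g,f^\circ)^2}6 .$$

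Rearranging proves the lemma. ∎

## Appendix D: Proof of Theorem 1

Write $m(\cdot)=\mathrm{MSE}(\cdot)$ and $c=c_q$. Let $g^\star\in\mathcal G$ attain $m^\star=\mathrm{MSE}_{\rm ora}$.

*Step 1: Concentration.* We work on the event that

$$|\hat\ell(f,g)-\mathbb E\ell_{f,g}|\le\nu,\qquad|\hat d(f,g)^2-d(f,g)^2|\le\nu \tag{22}$$

for all $f\in\mathcal F_2\supseteq\mathcal F_1$ and $g\in\mathcal G$. This is automatic in population training.

Under Assumption 1, put $Y=\Lambda(B+\|y\|)$. The vectors $f(y)$, $g(y)$ and their images under $\psi$ have norm at most $Y$. By Lemma 2,

$$\|\rho(v)\|\le20\sqrt NY,\qquad\|\phi\|\le22\sqrt NY,\qquad\|\partial\phi/\partial y\|\le22\sqrt N\Lambda .$$

Also $\mathrm{Tr}\,\Sigma\le\mathbb E\|y\|^2\le B^2$. Hence $|\ell_{f,g}|\le129\sqrt NY^2$ and $\|v\|^2\le4Y^2$, so both variables have sub-exponential norm $O(\sqrt N\Lambda^2B^2)$. Bernstein's inequality and a union bound over at most $2|\mathcal G|^3$ averages give (22), with $\nu$ as in (11), with probability at least $1-\alpha$.

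*Step 2: A candidate with small loss.* For $q=1$ take $f^\circ=g^\star$, and for $q=2$ take $f^\circ$ from Lemma 4. In both cases $m(f^\circ)\le m^\star$.

Fix $g\in\mathcal G$, and put $d=d(f^\circ,g)$ and $\Delta=m(g)-m(f^\circ)\ge0$. Since $d\le\sqrt{m(g)}+\sqrt{m(f^\circ)}$, we have $d\big(\sqrt{m(g)}-\sqrt{m(f^\circ)}\big)\le\Delta$. Theorem 2 now gives

$$\begin{aligned}\mathbb E\ell_{f^\circ,g}+cd^2&\le-(1-\varepsilon)\Delta+cd^2+2\varepsilon d\big(\sqrt{m^\star}+\tau\big)\\&\le2\varepsilon d\big(\sqrt{m^\star}+\tau\big).\end{aligned}$$

For $q=2$, the last step uses $cd^2\le\Delta/2$ and $\varepsilon\le1/2$. By (22), the numerator in (9) obeys the same bound and the denominator is at least $d$. Therefore

$$\mathcal L_q(\hat f_q)\le\mathcal L_q(f^\circ)\le2\varepsilon\big(\sqrt{m^\star}+\tau\big). \tag{23}$$

*Step 3: Comparison with the oracle.* Now put $\hat m=m(\hat f_q)$, $d=d(\hat f_q,g^\star)$ and $D=\sqrt{d^2+2\nu}$. Taking $g=g^\star$ in (9) and using (22) and (23), we get

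$$\mathbb E\ell_{\hat f_q,g^\star}+cd^2\le(3+c)\nu+2\varepsilon D\big(\sqrt{m^\star}+\tau\big),$$

where the expectation is over a fresh observation. Apply Theorem 2 again, and use $d\le D$ and $3+3c\le4$. This gives

$$\hat m-m_\nu+cD^2\le DU,\qquad U:=\varepsilon\big(\sqrt{\hat m}+3\sqrt{m_\nu}+4\tau\big). \tag{24}$$

Let $m_0\in\{0,\mathrm{MMSE}\}$. The triangle inequality through $h$, or through $\bar h$ together with (3), gives $d\le\sqrt{\hat m-m_0}+\sqrt{m^\star-m_0}$. Squaring and adding $2\nu$ shows that $D\le\sqrt{\hat m-m_0}+\sqrt{m_\nu-m_0}$. Factoring $\hat m-m_\nu$ in (24) as a difference of squares then yields

$$\sqrt{\hat m-m_0}\le\sqrt{m_\nu-m_0}+U. \tag{25}$$

With $m_0=0$, (25) gives $U\le\varepsilon(U+4\sqrt{m_\nu}+4\tau)$, so $U\le W$. With $m_0=\mathrm{MMSE}$, it gives (12). For $q=2$, (24) gives

$$\hat m-m_\nu\le DW-D^2/6\le\tfrac32W^2,$$

which is (13). When $\tau=0$, (14) follows from (25) with $m_0=0$ and from (13). ∎

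## Appendix E: Proof of Theorem 3

*Step 1: Two channel laws.* A polynomial $p$ of degree at most $J$ satisfies Bernstein's inequality $|p'(0)|\le J\max_{[-1,1]}|p|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $[-1,1]$, of total variation at most 1, with $\int p\,d\pi=p'(0)/J$ for all such $p$.

Keep the positive part of $\pi$, add the reflection of its negative part, and put the remaining mass at zero. This defines a random variable $\xi\in[-1,1]$ with

$$\mathbb E\xi=1/J,\qquad\mathbb E\xi^j=0\quad\text{for odd }3\le j\le J.$$

For $J=1$ one may take $\xi=1$.

Choose $z\in\ker A$ with $\|z\|=1$ and $\|z\|_1=1/\mu$. Independently of $\xi$, let $u=\mathrm{sign}(z_i)e_i$ with probability $\mu|z_i|$, so that $\mathbb Eu=\mu z$. Let $X$ be the sum of $K$ independent copies of $\xi u$, and put $t=\varepsilon/(2J)$. Then $X$ is $K$-sparse and

$$\|X\|\le K,\qquad\mathbb EX=\sqrt K\,t\,z,\qquad V:=\mathbb E\|X-\mathbb EX\|^2\le K.$$

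The two laws are those of $h=aX$ and $h=-aX$, where $a^2=n^{-\kappa'}$ and $1/(J+2)<\kappa'<\kappa$. For large $n$ they lie in the unit ball. Moreover, $n^{-\kappa}=o(a^2)$ and $na^{2J+4}\to0$.

*Step 2: The training sets are indistinguishable.* For odd $j\le J$, we have $\mathbb E(\xi Au)^{\otimes j}=0$. For $j=1$ this follows from $Az=0$, and for $j\ge3$ from the choice of $\xi$. Each term in the expansion of an odd tensor power of a sum contains some summand an odd number of times. Hence $b=\Sigma^{-1/2}AX$ also has $\mathbb Eb^{\otimes j}=0$ for odd $j\le J$. Consequently $\mathbb E(b^Tb')^j=0$ for these $j$, where $b'$ is an independent copy of $b$.

Relative to the standard Gaussian measure $\Gamma$, the densities of $\Sigma^{-1/2}y$ under the two laws are

$$p_\pm(x)=\mathbb E\exp\big(\pm a\,b^Tx-a^2\|b\|^2/2\big).$$

Since $\mathbb Eb=0$, Jensen's inequality gives $p_\pm\ge1/2$ for small $a$. Gaussian integration and the boundedness of $b$ then give

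$$\chi^2:=\int\frac{(p_+-p_-)^2}{p_-}\,d\Gamma\le8\,\mathbb E\sinh(a^2b^Tb')=O(a^{2J+4}).$$

The $n$-fold product laws have $\chi^2$-divergence $(1+\chi^2)^n-1\to0$, so their total variation distance tends to zero.

*Step 3: Arbitrary learners.* Take $\mathcal G=\{a\mathbb EX,-a\mathbb EX\}$. Under either law, $\mathrm{MSE}_{\rm ora}=a^2V$. Draw the sign of the law uniformly at random, so that the test channel $h$ has mean zero.

Projecting $\hat f(y)$ onto the ball of radius $aK$ does not increase the squared error, and it bounds that error by $4a^2K^2$. Condition on the sign and on $h$. By Step 2 and $\|h\|\le aK\to0$, the law of $(y_1,\dots,y_n,y)$ is uniformly within total variation $o(1)$ of one fixed law. Under that fixed law, the output is independent of $h$. The average MSE is therefore at least

$$\mathbb E\|h\|^2-o(a^2)=a^2\big(V+Kt^2-o(1)\big).$$

Average (4) over the two signs, divide by $a^2$ and let $n\to\infty$. This gives $(\theta-1)V\ge Kt^2$. Since $V\le K$, we obtain $\theta\ge1+t^2$.

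*Step 4: Learners with output in $\mathcal G$.* Take $\mathcal G=\{a\sqrt Kz,-a\sqrt Kz\}$. Under either law, the better member has MSE $a^2(V+K(1-t)^2)\le2a^2K$, and the other is worse by $4a^2Kt$. By Step 2, the learner picks the worse member with average probability at least $1/2-o(1)$. Its average excess is thus at least $2a^2Kt(1-o(1))$, and (4) gives $\theta\ge1+t$. ∎

## Appendix F: Proofs of Propositions 1 and 2

*Proposition 1.* Choose a nonzero column $a=Ae_j$ and a unit vector $z\in\ker A$. Let $h=\xi e_j$, where $\xi$ is a uniform sign, and take $\eta=1$. For $u\in\{e_j,e_j+z\}$ and $\lambda>0$, the NLE $R(x)=uu^Tx/(\|u\|^2+\lambda)$ is a linear contraction. Since $Au=a$, the solution of (5) is $t_\lambda u$, where

$$t_\lambda=\frac{a^Ty}{\|a\|^2+\lambda},\qquad\mathbb E(t_\lambda-\xi)^2=\frac{\lambda^2+\|a\|^2\sigma^2/2}{(\|a\|^2+\lambda)^2}.$$

The PMSE equals $\|a\|^2\,\mathbb E(t_\lambda-\xi)^2$. It does not depend on $u$, and it is uniquely minimized at $\lambda=\sigma^2/2$.

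Let $\mathcal G$ consist of the networks with $(u,\lambda)=(e_j,\sigma^2)$ and $(u,\lambda)=(e_j+z,\sigma^2/2)$. GSURE strictly prefers the second. As $\sigma\to0$, both have $t_\lambda\to\xi$ in mean square. Their MSEs therefore tend to $0$ and $\|z\|^2=1$, respectively. ∎

*Proposition 2.* Suppose $\tilde A$ has $\mathrm{RIP}(2T,\delta)$. Any $2M+1$ of its columns are dependent, so $2\le K<T\le M<N$.

Split a unit vector $z\in\ker\tilde A$ into $\lceil2N/T\rceil<3N/T$ blocks $z^j$ of at most $T$ entries. Every principal submatrix of $I-\tilde A^T\tilde A$ of order at most $2T$ has norm at most $\delta$. Hence

$$1=z^T(I-\tilde A^T\tilde A)z\le\delta\Big(\sum_j\|z^j\|\Big)^2<\frac{3N\delta}T.$$

On the other hand, $(2N-K)K^{3/2}\ge3N$. For $K=2$ this uses $N\ge4$, and for $K\ge4$ it uses $K<N$. So (20) gives $T>3N\delta$, a contradiction. ∎

## Appendix G: Proof of Theorem 4

Fix $y$, and put $u=\tilde g-\bar h$ and $\lambda=3/\sqrt s$. Splitting the coordinates at the $K$ largest entries of $\bar h$ gives

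$$\|u\|_1\le\|\tilde g\|_1-\|\bar h\|_1+2\sqrt K\|u\|+2\,\mathrm{tail}(\bar h).$$

The optimality of $\tilde g$ and the triangle inequality give

$$\lambda\big(\|\tilde g\|_1-\|\bar h\|_1\big)+\sqrt2\,\|\tilde Au\|\le2\sqrt2\,\|\tilde A(g_{\rm G}-\bar h)\|.$$

Insert both bounds in (15) and use $2\lambda\sqrt K\le1/2$. This yields

$$\|u\|\le4\lambda\,\mathrm{tail}(\bar h)+4\sqrt2\,\|\tilde A(g_{\rm G}-\bar h)\|. \tag{26}$$

Let $h'$ be a conditionally independent copy of $h$ given $y$. Sparsity and Jensen's inequality give

$$\mathbb E\,\mathrm{tail}(\bar h)^2\le\mathbb E\|\bar h-h\|_1^2\le\mathbb E\|h'-h\|_1^2\le2K\,\mathbb E\|h'-h\|^2=4K\,\mathrm{MMSE}.$$

Next, $\mathrm{PMSE}(g)=\mathrm{PMSE}(\bar h)+\mathbb E\|A(g-\bar h)\|^2$ for every $g$. Comparing $g_{\rm G}$ with the oracle and using $\|A\|=1$ gives

$$\mathbb E\|A(g_{\rm G}-\bar h)\|^2\le\mathrm{MSE}_{\rm ora}-\mathrm{MMSE}.$$

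Square (26) using $(a+b)^2\le2a^2+2b^2$, take expectations, and apply (3). ∎
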